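# Complete Mode Coverage from Finite Samples: Guarantees and Limits for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator has *complete mode coverage* if its density is at least a fixed fraction of the data density at every point. Existing guarantees either query the data density or leave a small region uncovered. We ask whether finitely many samples can secure coverage everywhere, including regions that no sample reaches.

For Gaussian mixtures with a known common covariance, they can. With $k$ components of weight at least $w$ in dimension $d$, a sample of size $\mathrm{poly}(k,d,1/w)\cdot\tilde O(\varepsilon^{-2})$ yields a generator with $g\ge(1-\varepsilon)p$ on all of $\mathbb R^d$. We assume no separation, so locating the modes may take exponentially many samples. We also give a polynomial-time procedure that turns any polynomially accurate fitted mixture into such a generator.

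With unknown covariances the answer reverses. Even coverage $e^{-d^{1/4}}$ needs $d^{\Omega(k)}$ samples when all weights are $1/\mathrm{poly}(k)$, although polynomially many suffice for learning in total variation.

## 1 Introduction

A model can be close to the data in a global statistical distance and still ignore a mode. Zhong, Mo, Xiao, Chen and Zheng [1] therefore proposed the requirement

$$g(x)\ge\psi\,p(x)\quad\text{for all }x,\tag{1}$$

where $p$ is the data density and $g$ is the generated density. Under (1), every event, however rare, is generated at least $\psi$ times as often as it really occurs.

Their boosting algorithm pursues (1) by comparing $g(x)$ with $p(x)$ throughout the data space. A learner with a finite dataset cannot make this comparison. Their generalization bound gives (1) only outside a region of small probability, and they leave a full treatment open. That exceptional region is exactly where a missed mode would lie.

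We study (1) with no exceptional region. Some model of the data is then necessary. We take the one that motivates [1], a mixture of Gaussians whose modes have non-negligible weight. Our results are summarized below, for constant $\psi$ and sufficiently large $d$.

| Covariances | Samples for total variation [7] | Samples for complete coverage |
|---|---|---|
| common and known | polynomial | $\mathrm{poly}(k,d,1/w)$ (Theorems 2 and 3) |
| common and unknown | polynomial | $d^{\Omega(\log(1/w))}$ with $k=O(\log(1/w))$ (Theorem 4b) |
| arbitrary | polynomial | $d^{\Omega(k)}$ with $w=1/\mathrm{poly}(k)$ (Theorem 4a) |

The first row is the main result. The obvious approach is to locate each center and widen the Gaussian around it. This fails because mixtures with noticeably different centers can be $e^{-\Omega(k)}$-close in total variation [8]. We show that the modes can be covered without being located.

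### 1.1 A Game-Theoretic View

Let Alice see a sample and announce $g$. Bob then picks a point $x$ and any model $q$ that the sample has not ruled out. He wins if $g(x)<\psi q(x)$. Since he may choose a different $q$ at each point, Alice must dominate the upper envelope of all the surviving models.

For a class $\mathcal P$ of densities, define the *excess mass*

$$\Gamma(\delta)=\sup_{p\in\mathcal P}\int\ \sup_{q\in\mathcal P:\ \|q-p\|_1\le\delta}(q-p)_+ .$$

Say that a learner *$\psi$-covers* $\mathcal P$ if, for each $p\in\mathcal P$, it outputs a density satisfying (1) with probability at least $3/4$. For general classes, suprema of functions are essential suprema and inequalities hold almost everywhere. The following elementary theorem is proved in Appendix A.

**Theorem 1.**

(a) If $n$ samples give an estimate $\hat p\in\mathcal P$ with $\|\hat p-p\|_1\le\delta$ with probability $3/4$, then $n$ samples suffice to $1/(1+\Gamma(\delta))$-cover $\mathcal P$.

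(b) If $n$ samples suffice to $(1-\varepsilon)$-cover $\mathcal P$, where $\varepsilon\le1/2$, then they suffice to learn $\mathcal P$ to $L^1$ error $2\varepsilon$, and $\Gamma(1/(2n))\le8\varepsilon$.

(c) If $n$ samples suffice to $\psi$-cover $\mathcal P$, and some density $p_0$ has $D_{\rm TV}(q^{\otimes n},p_0^{\otimes n})\le1/4$ for all $q\in\mathcal P$, then $\psi\int\sup_{q\in\mathcal P}q\le2$.

**Takeaway.** Coverage near 1 has polynomial sample complexity exactly when the class is polynomially learnable and $\Gamma(\delta)$ is small at a polynomially small $\delta$. The difficulty is to estimate $\Gamma$. Each surviving model exceeds the fit by little mass, but exponentially many models may exceed it in different places.

## 2 Related Work

**Coverage.** Boosting methods for generative models [2, 3] reduce a global divergence. Chen et al. [4] bound the probability of the region where (1) fails, which they call the coverage profile. Compton et al. [5] use multiplicative covers to estimate mixtures of a known finite dictionary. None of these results gives (1) everywhere for unknown Gaussian components. Normalizing an envelope, as in Theorem 1(a), is Shtarkov's idea [6].

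**Gaussian mixtures.** Ashtiani et al. [7] prove that $\tilde O(kd^2/\delta^2)$ samples learn any mixture of $k$ Gaussians in $\mathbb R^d$ to $L^1$ error $\delta$, with any fixed confidence. We use this result. Gassiat and van Handel [10] bound the local bracketing entropy of mixtures, with constants that depend on the central mixture.

The work closest to our upper bound is by Diakonikolas and Kane [9]. They confine the possible centers to a list of quasi-polynomial size, using quasi-polynomially many samples. Spreading mass uniformly over that list gives a quasi-polynomially small $\psi$. To our knowledge, no polynomial sample bound was known for any constant $\psi$.

Our upper bound borrows four ideas:

- splitting one Gaussian sample into two [12];
- using positivity of second moments to constrain the components [9, 13];
- keeping a low-dimensional description while adding tensor factors one at a time [11];
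- ridge leverage scores [14].

The new step is Lemma 4. For product distributions, it turns approximation by a subspace in $L^1$ into approximation under a single integrable envelope.

**Lower bounds.** We use the hidden-direction construction of Diakonikolas, Kane and Stewart [15]. It was designed to show hardness for statistical query algorithms. Here it gives hardness for every learner.

Their mixtures have exponentially small weights, and the equal-weight construction in [16] matches $\Omega(\log k)$ moments. We match $\Omega(k)$ moments with polynomial weights by using the mean value formula for the heat equation [18]. Ho and Nguyen [17] identified the heat equation as an obstacle to parameter estimation. The hypothesis of Lemma 5 is modeled on Kane's condition for designs [19].

## 3 Algorithm

**A mixture of two generators.** Let $\mathcal M(k,d,w)$ be the class of mixtures of at most $k$ Gaussians $N(\theta,I_d)$, each of weight at least $w$. The centers are arbitrary. Any known nonsingular common covariance reduces to this case by a linear map.

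The input is a fitted mixture $\hat p=\sum_{j=1}^k\hat w_jN(m_j,I)$, whose weights are unrestricted. The output mixes $\hat p$ with one *reserve generator*. The reserve splices together blocks of coordinates, with a coordinate of wide noise between consecutive blocks.

**Block densities.** Write $\varphi_u$ for the density of $N(0,u)$ on $\mathbb R$. Let $K_\theta$ be the density of $N(\theta,2I)$, and put $K_j=K_{m_j}$. A superscript $J$ denotes the marginal on an interval $J\subseteq\{1,\dots,d\}$ of coordinates. The marginal on the empty interval is the total integral.

Set

$$\mathbf K^J=(K_1^J,\dots,K_k^J)^\top,\qquad \bar K^J=\sum_jK_j^J,\qquad B^J=\int\frac{\mathbf K^J(\mathbf K^J)^\top}{\bar K^J}.$$

The matrix $B^J$ is positive semidefinite and doubly stochastic, so $\|B^J\|\le1$. Given $\tau\in(0,1)$, choose any symmetric matrix $A^J$ with

$$B^J+\tfrac\tau3I\preceq A^J\preceq B^J+\tau I.\tag{2}$$

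Define

$$\lambda^J=\big((\mathbf K^J)^\top(A^J)^{-1}\mathbf K^J\big)^{1/2},\qquad \ell^J=\frac{\lambda^J}{\int\lambda^J},\qquad \omega_s(y)=\frac1k\sum_j\varphi_8(y-m_{js}).$$

The *leverage density* $\ell^J$ is large wherever a combination of the fitted components can be large despite having small norm.

> **Algorithm 1: Sampling with complete coverage**
>
> **Input:** $\hat p$ and parameters $\varepsilon,\tau$.
>
> 1. With probability $1/(1+\varepsilon)$, return a sample of $\hat p$.
> 2. Otherwise return $(Y+Y')/2$, where $Y,Y'$ are independent outputs of SPLICE$(1)$.
>
> **SPLICE$(i)$** generates coordinates $i,\dots,d$, and does nothing if $i>d$.
>
> 3. With probability $1/2$, draw all of them from $\ell^{[i,d]}$ and stop.
> 4. Otherwise choose $s$ uniformly in $\{i,\dots,d\}$. Draw coordinates $i,\dots,s-1$ from $\ell^{[i,s)}$, draw coordinate $s$ from $\omega_s$, and call SPLICE$(s+1)$.

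The density $\pi_i$ of SPLICE$(i)$ satisfies $\pi_{d+1}=1$ and

$$\pi_i=\frac12\ell^{[i,d]}+\frac1{2(d-i+1)}\sum_{s=i}^d\ell^{[i,s)}\otimes\omega_s\otimes\pi_{s+1}.\tag{3}$$

Let $r$ be the density produced by Step 2. The algorithm samples from $g=(\hat p+\varepsilon r)/(1+\varepsilon)$.

**Cost.** There are $O(d^2)$ intervals. Each entry of $B^J/k$ is the mean of a $[0,1]$-valued function under $\bar K^J/k$. Monte Carlo estimation therefore gives (2) with high probability in polynomial time.

Moreover, $\bar K^J/\sqrt{2k}\le\lambda^J\le\sqrt{3/\tau}\,\bar K^J$. Rejection sampling from $\bar K^J/k$ thus draws from $\ell^J$ with acceptance probability at least $\sqrt{\tau/(6k)}$. The expected number of real arithmetic operations is $\mathrm{poly}(k,d,1/\tau)$, and no further data are used.

## 4 Theoretical Analysis

### 4.1 Preliminaries

Put $M=\max\{k,d,1/w,4\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

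For $p=\sum_\theta w_\theta N(\theta,I)$, define its *lift*

$$p^{(2)}=\sum_\theta w_\theta K_\theta\otimes K_\theta.$$

This is the law of $(X+Z,X-Z)$, where $X\sim p$ and $Z\sim N(0,I)$ are independent. Hence

$$\|p^{(2)}-\hat p^{(2)}\|_1=\|p-\hat p\|_1,\qquad p(x)=2^d\int p^{(2)}(x+z,x-z)\,dz.\tag{4}$$

In Lemmas 1–4 we assume

$$p\in\mathcal M(k,d,w),\qquad\|p-\hat p\|_1\le\tau^4,\qquad120M^5\sqrt\tau\le1,\tag{5}$$

and $\theta$ is any center of $p$. We write $\eta=M\tau^2$ and $\beta=30M^4\sqrt\tau$.

### 4.2 Guarantee of Complete Coverage

The proofs for this subsection are in Appendix B. A true component need not be close to any fitted component. It must, however, be close to their linear span.

**Lemma 1.** There is $v=\sum_jc_jK_j$ with $\sum_jc_j=1$, $\|c\|_1\le M$ and $\|K_\theta-v\|_1\le\eta$.

Inside the span, a small norm implies a small value at every point.

**Lemma 2.** If $u=\sum_jc_jK_j^J$ for any coefficients $c$, then

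$$|u|\le k\big(\|c\|_1\|u\|_1+\tau\|c\|_1^2\big)^{1/2}\ell^J.$$

If $U=\sum_{j,j'}c_{jj'}K_j^J\otimes K_{j'}^J$, then

$$|U|\le k^2\big(\|c\|_1\|U\|_1+3\tau\|c\|_1^2\big)^{1/2}\ell^J\otimes\ell^J.$$

The error $K_\theta-v$ need not lie in the span, so Lemma 2 does not apply to it. We instead examine the error made at one coordinate. For $i\le s$, define

$$\Delta_{i,s}=v^{[i,s)}\otimes K_\theta^{\{s\}}-v^{[i,s]}.$$

Once its last argument is fixed, this function does lie in the span.

**Lemma 3.** $|\Delta_{i,s}|\le\beta\,\ell^{[i,s)}\otimes\omega_s$.

Each such error is multiplied by the density of the later coordinates. We control that density by applying the same argument to a shorter interval. This recursion is what SPLICE implements.

**Lemma 4.** At every point,

$$|v|\le4M^2\pi_1,\qquad K_\theta\le8M^2\pi_1,\qquad|K_\theta-v|\le16M^3\beta\,\pi_1.$$

The density $\pi_1$ does not depend on $p$ or $\theta$. It therefore serves all the models that are consistent with the fit.

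**Theorem 2.** Let $\varepsilon\in(0,1)$ and $\tau=(\varepsilon/(6000M^9))^2$. Every $p\in\mathcal M(k,d,w)$ with $\|p-\hat p\|_1\le\tau^4$ satisfies

$$|p(x)-\hat p(x)|\le\varepsilon\,r(x)\quad\text{for all }x\in\mathbb R^d.$$

In particular, Algorithm 1 has $g\ge(1-\varepsilon)p$ everywhere.

If running time is ignored, expanding the recursion further gives the optimal dependence on $\varepsilon$, up to logarithms.

**Theorem 3.** For $\mathcal M(k,d,w)$ and $\delta\le(120M^5)^{-8}$,

$$\Gamma(\delta)\le\big(M\log(1/\delta)\big)^C\delta.$$

Consequently, $M^C\varepsilon^{-2}\log^C(e/\varepsilon)$ samples suffice to $(1-\varepsilon)$-cover the class.

By Theorem 1(b), order $\varepsilon^{-2}$ samples are necessary, since they are needed to learn even one Gaussian.

### 4.3 Limits under Unknown Covariances

When covariances may vary, a spread of means can compensate for reduced variance. A component with a heavier tail can then be hidden among the others. The proofs for this subsection are in Appendix C.

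We need a way to cancel moments without using tiny weights.

**Lemma 5.** Let $\Omega$ be compact, let $y_0$ be a point, and let $\Phi:\Omega\cup\{y_0\}\to\mathbb R^t$ be continuous on $\Omega$, with $\Phi(\Omega)$ spanning $\mathbb R^t$. Suppose that, for some $\kappa\in(0,1]$, every $h=\langle\xi,\Phi\rangle$ satisfies

$$\max_\Omega h\ge\kappa\max_{\Omega\cup\{y_0\}}|h|.\tag{6}$$

Then $\Phi$ has mean zero under a probability measure supported on $y_0$ and at most $2t+1$ points of $\Omega$. Every weight, including that of $y_0$, is at least $\kappa/(6(t+1)^2)$.

Define polynomials $h_l$ by

$$e^{a\xi-b\xi^2/2}=\sum_{l\ge0}h_l(a,b)\frac{\xi^l}{l!}.$$

Then $h_l(a,b)$ is the mean of the Hermite polynomial $He_l$ under $N(a,1-b)$. Take $\Phi=(h_1,\dots,h_t)$.

**Lemma 6.** The hypotheses of Lemma 5 hold in each of these cases.

(a) $\Omega=\{(a,b):0\le b\le1,\ a^2\le b\ln(1/b)\}$, $y_0=(0,-t^{-2})$ and $\kappa=ct^{-8}$.

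(b) $\Omega=[-4\sqrt t,4\sqrt t]\times\{1\}$, $y_0=(4\sqrt t,1)$ and $\kappa=e^{-4.2t}/8$.

We shrink the resulting mixtures toward the standard Gaussian and place them along an unknown direction. The sample cannot reveal that direction, so Bob may align it with the point he tests.

**Theorem 4.**

(a) Let $k\ge4$ and $d\ge Ck^8$. Consider mixtures of at most $k$ Gaussians with weights at least $ck^{-10}$, means of norm at most $d^{-1/4}$, and covariances satisfying $\|\Sigma_j-I\|\le d^{-1/2}$. Any learner that $\psi$-covers this class with at most $d^{k/8}$ samples has

$$\psi\le Ck^{10}e^{-\sqrt d/(2k^2)}<e^{-d^{1/4}}.$$

(b) Let $t\ge1$ and $d\ge Ct^4$. Consider mixtures of at most $2t+2$ Gaussians with weights at least $ce^{-5t}$ and a common unknown covariance satisfying $\|\Sigma-I\|\le d^{-1/2}$. Any learner that $\psi$-covers this class with at most $d^{t/4}$ samples has $\psi\le Ce^{-3t}$.

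### 4.4 Insights from the Analysis

**The weight bound is necessary.** Apply Theorem 1(c) to the mixtures $(1-w)N(0,I)+wN(\theta,I)$ with $w\le1/2$. Their envelope has infinite integral. Hence no $\psi>0$ is achievable from $n\le1/(4w)$ samples.

**The training method does not matter.** Theorem 2 uses only the fitted mixture and its global error. It applies equally to a fit obtained from corrupted data, provided that the error is small enough.

**Other families.** Suppose each component has the form $K\otimes K$, where $K$ is a product distribution on $d$ alphabets of size at most $M$. Lemma 3 then holds with uniform $\omega_s$, because its proof has $N(y)\le2\eta$ and $\|c(y)\|_1\le M$ directly. The other steps are unchanged, so inequality (9) below holds. Mixtures of bag-of-words models with even document length are an example.

## 5 Conclusion

For Gaussian mixtures with a known common covariance, a polynomially small global error can be converted into coverage of every point. With unknown covariances, no learner achieves this from polynomially many samples.

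Our polynomial exponents are large and have not been optimized. We do not bound the time needed to fit $\hat p$, and we do not prove upper bounds matching Theorem 4.

## References

[1] P. Zhong, Y. Mo, C. Xiao, P. Chen, C. Zheng. Rethinking generative mode coverage: A pointwise guaranteed approach. NeurIPS, 2019.

[2] I. Tolstikhin, S. Gelly, O. Bousquet, C.-J. Simon-Gabriel, B. Schölkopf. AdaGAN: Boosting generative models. NeurIPS, 2017.

[3] Z. Cranko, R. Nock. Boosted density estimation remastered. ICML, 2019.

[4] F. Chen et al. The coverage principle: How pre-training enables post-training. arXiv:2510.15020.

[5] S. Compton, G. Lugosi, J. Mourtada, J. Qian, N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142.

[6] Y. Shtarkov. Universal sequential coding of single messages. Problems of Information Transmission, 1987.

[7] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. JACM, 2020.

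[8] A. Moitra, G. Valiant. Settling the polynomial learnability of mixtures of Gaussians. FOCS, 2010.

[9] I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020.

[10] E. Gassiat, R. van Handel. The local geometry of finite mixtures. Transactions of the AMS, 2014.

[11] A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.

[12] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[13] Y. Rabani, L. Schulman, C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. ITCS, 2014.

[14] A. El Alaoui, M. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. NeurIPS, 2015.

[15] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS, 2017.

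[16] I. Diakonikolas, D. Kane, S. Karmalkar, J. Lee, T. Pittas. On learning parallel pancakes with mostly uniform weights. ICML, 2025.

[17] N. Ho, X. Nguyen. Convergence rates of parameter estimation for some weakly identifiable finite mixtures. Annals of Statistics, 2016.

[18] L. C. Evans. *Partial Differential Equations*, second edition, §2.3.2, Theorem 3. AMS, 2010.

[19] D. Kane. Small designs for path-connected spaces and path-connected homogeneous spaces. Transactions of the AMS, 2015.

# Supplementary Document

## A Proof of Theorem 1

(a) Let $H$ be the supremum of $(q-\hat p)_+$ over all $q\in\mathcal P$ within distance $\delta$ of $\hat p$. Output $(\hat p+H)/(1+\int H)$. We have $\int H\le\Gamma(\delta)$, and $p\le\hat p+H$ whenever the estimate succeeds.

(b) If $g\ge(1-\varepsilon)p$, then $\|g-p\|_1=2\int(p-g)_+\le2\varepsilon$.

Now let $p,q\in\mathcal P$ satisfy $\|p-q\|_1\le1/(2n)$. Their $n$-sample laws are within $1/4$ in total variation. Let $E_q$ be the event that $g\ge(1-\varepsilon)q$. Under samples from $p$, we have $\Pr(E_p)\ge3/4$ and $\Pr(E_q)\ge1/2$. Both occur with probability at least $1/4$, so

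$$H:=\mathbb E_p\big[(g-(1-\varepsilon)p)\mathbf 1_{E_p}\big]\ge\frac{1-\varepsilon}4(q-p)_+.$$

The function $H$ does not depend on $q$, and $\int H\le\varepsilon$. Take the supremum over $q$ and integrate.

(c) Under samples from $p_0$, the inequality $g\ge\psi q$ holds with probability at least $1/2$. Thus the density $\mathbb E_{p_0}g$ dominates $\psi q/2$ for every $q$. ∎

## B Details of the Coverage Guarantee

### B.1 Proof of Lemma 1

For bounded $f$, each component of $p$ contributes a nonnegative square to $\langle f\otimes f,p^{(2)}\rangle$. By (4) and (5),

$$w\langle f,K_\theta\rangle^2\le\langle f\otimes f,p^{(2)}\rangle\le\max_j\langle f,K_j\rangle^2+\tau^4\|f\|_\infty^2.$$

Therefore

$$\langle f,K_\theta\rangle\le\sqrt M\max_j|\langle f,K_j\rangle|+\sqrt M\,\tau^2\|f\|_\infty.$$

The right side is the support function of the closed convex set

$$\sqrt M\,\mathrm{conv}\{\pm K_j\}+\{u:\|u\|_1\le\sqrt M\tau^2\}\subset L^1.$$

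By Hahn–Banach, $K_\theta$ belongs to this set. This gives coefficients with $\|c\|_1\le\sqrt M$ and error at most $\sqrt M\tau^2$.

Integrating shows that $|1-\sum_jc_j|\le\sqrt M\tau^2$. Add $1-\sum_jc_j$ to $c_1$. Both bounds at most double, and $2\sqrt M\le M$. ∎

Marginalization contracts $L^1$, so $\|K_\theta^J-v^J\|_1\le\eta$ and $\|v^J\|_1\le2$ for every $J$.

### B.2 Proof of Lemma 2

Drop the superscript $J$. By Cauchy–Schwarz and (2),

$$\Big(\int\lambda\Big)^2\le\int\bar K\cdot\int\frac{\lambda^2}{\bar K}=k\operatorname{tr}(A^{-1}B)\le k^2.$$

Hence $\lambda\le k\ell$. Cauchy–Schwarz also gives $|u|\le(c^\top Ac)^{1/2}\lambda$. Since $|u|\le\|c\|_1\bar K$,

$$c^\top Ac\le\int\frac{u^2}{\bar K}+\tau\|c\|_2^2\le\|c\|_1\|u\|_1+\tau\|c\|_1^2.$$

For $U$, repeat the argument with the vector $\mathbf K\otimes\mathbf K$. Use $A\otimes A\preceq B\otimes B+3\tau I$, which follows from $\|B\|\le1$. ∎

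### B.3 Proof of Lemma 3

Put $R_0=\sqrt{8\ln(2M)}$. Call $z\in\mathbb R$ *admissible* for coordinate $s$ if $|z-m_{js}|\le R_0$ for some $j$.

**The coordinate $\theta_s$ is admissible.** Test $K_\theta^{\{s\}}-v^{\{s\}}$ against $\varphi_2(\cdot-\theta_s)$. This gives

$$\varphi_4(0)\le M\max_j\varphi_4(\theta_s-m_{js})+\eta\varphi_2(0).$$

Since $\eta\le1/4$, some $j$ has $e^{-(\theta_s-m_{js})^2/8}\ge1/(2M)$, as required.

For any admissible $z$ and its index $j$, we have $(y-m_{js})^2\le2(y-z)^2+2R_0^2$. Hence

$$\sqrt{\varphi_2(y-z)}\le2Me^{-(y-m_{js})^2/16}\le15M^2\omega_s(y).\tag{7}$$

**Each slice has small norm.** Let $J=[i,s)$. Then

$$\Delta_{i,s}(x,y)=\sum_jc_j(y)K_j^J(x),\qquad c_j(y)=c_j\big[\varphi_2(y-\theta_s)-\varphi_2(y-m_{js})\big].$$

We have $\|c(y)\|_1\le M$. By (7), also $\|c(y)\|_1^{1/2}\le15M^{5/2}\omega_s(y)$.

Let $N(y)=\|\Delta_{i,s}(\cdot,y)\|_1$. Both terms defining $\Delta_{i,s}$ are within $\eta$ of $K_\theta^{[i,s]}$, so $\int N\le2\eta$. The function $N$ is $M$-Lipschitz, because $|\varphi_2'|\le1/2$.

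A nonnegative $M$-Lipschitz function that reaches height $h$ has integral at least $h^2/M$. Thus $N(y)\le\sqrt{2M\eta}\le2M\tau$ for every $y$.

**Each slice is small pointwise.** Lemma 2, applied for fixed $y$, gives

$$|\Delta_{i,s}(x,y)|\le M\cdot15M^{5/2}\omega_s(y)\cdot(3M\tau)^{1/2}\ell^J(x)\le\beta\,\ell^J(x)\,\omega_s(y).\qquad∎$$

### B.4 Proof of Lemma 4

Lemma 2 and (3) give $|v^{[i,d]}|\le2M^2\ell^{[i,d]}\le4M^2\pi_i$.

Since $K_\theta$ is a product density and $v^\emptyset=1$, we have the telescoping identity

$$K_\theta^{[i,d]}-v^{[i,d]}=\sum_{s=i}^d\Delta_{i,s}\otimes K_\theta^{[s+1,d]}.\tag{8}$$

We prove $K_\theta^{[i,d]}\le8M^2\pi_i$ by downward induction on $i$. The case $i=d+1$ is immediate. Assuming the bound for larger indices, Lemma 3 and (3) yield

$$|K_\theta^{[i,d]}-v^{[i,d]}|\le8M^2\beta\sum_{s=i}^d\ell^{[i,s)}\otimes\omega_s\otimes\pi_{s+1}\le16M^3\beta\,\pi_i.$$

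By (5), $4M\beta\le1$, so the right side is at most $4M^2\pi_i$. Adding the bound on $|v^{[i,d]}|$ closes the induction. The case $i=1$ gives all three claims. ∎

### B.5 Proof of Theorem 2

The choice of $\tau$ satisfies (5). For each center $\theta$, take $v_\theta$ from Lemma 1. Write $p^{(2)}-\hat p^{(2)}=R+U$, where

$$R=\sum_\theta w_\theta(K_\theta\otimes K_\theta-v_\theta\otimes v_\theta),\qquad U=\sum_\theta w_\theta\,v_\theta\otimes v_\theta-\hat p^{(2)}.$$

Use the identity $K\otimes K-v\otimes v=(K-v)\otimes K+v\otimes(K-v)$. Lemmas 1 and 4 give

$$\|R\|_1\le3\eta,\qquad|R|\le12M^2\cdot16M^3\beta\,\pi_1\otimes\pi_1=5760M^9\sqrt\tau\,\pi_1\otimes\pi_1.$$

The function $U$ is a combination of the $K_j\otimes K_{j'}$, with coefficients of $\ell_1$ norm at most $2M^2$. Also $\|U\|_1\le3\eta+\tau^4\le4M\tau^2$. By Lemma 2 and $\ell^{[1,d]}\le2\pi_1$,

$$|U|\le4M^2(8M^3\tau^2+12M^4\tau)^{1/2}\pi_1\otimes\pi_1\le20M^4\sqrt\tau\,\pi_1\otimes\pi_1.$$

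Together these give

$$|p^{(2)}-\hat p^{(2)}|\le\varepsilon\,\pi_1\otimes\pi_1.\tag{9}$$

Evaluate (9) at $(x+z,x-z)$, multiply by $2^d$ and integrate over $z$. By (4), $|p(x)-\hat p(x)|\le\varepsilon r(x)$. Finally, $g\ge p/(1+\varepsilon)\ge(1-\varepsilon)p$. ∎

### B.6 Proof of Theorem 3

Fix $\hat p$ in the class and put $\tau=\delta^{1/4}$. Every $p$ in the class within distance $\delta$ of $\hat p$ satisfies (5). Let $\theta$ be a center of such a $p$.

**Expanding the recursion.** Substitute (8) into itself repeatedly, stopping a term once it contains eight factors $\Delta$. This writes $K_\theta=F+F'$. Each term of $F$ has at most seven factors $\Delta$, followed by a marginal of $v$. Each term of $F'$ has eight, followed by a marginal of $K_\theta$. Lemma 3, the induction in B.4 and (3) give

$$|F'|\le8M^2(2M\beta)^8\pi_1\le M^C\delta\,\pi_1.$$

Call a tensor product *elementary* if it has at most seven one-coordinate factors $\varphi_2(\cdot-z)$ with admissible $z$, and a marginal $K_j^J$ on each remaining interval. There are at most $M^C$ choices of these coordinates and indices $j$. The function $F$ is a combination of elementary products, with coefficients of $\ell_1$ norm at most $M^C$.

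**Approximating one coordinate.** For $z=m_{js}+\zeta$ with $|\zeta|\le R_0$,

$$\varphi_2(y-z)=e^{-\zeta^2/4}\varphi_2(y-m_{js})\,e^{\zeta(y-m_{js})/2}.$$

Keep the first $D=\lceil\log_2(1/\delta)\rceil$ Taylor terms of the last exponential. The truncation lies in a fixed space of dimension at most $kD$.

Since $\sum_{l\ge D}|u|^l/l!\le2^{-D}e^{2|u|}$, the truncation error is at most $\delta H_s(y)$, where

$$H_s(y)=\sum_j\varphi_2(y-m_{js})e^{R_0|y-m_{js}|},\qquad\int H_s\le2ke^{R_0^2}\le M^C.$$

The factor and its truncation are both bounded in absolute value by $H_s$.

Replace the one-coordinate factors in $F$ by their truncations, one at a time. We obtain a space $\mathcal V$ and a function $H$, both independent of $p$ and $\theta$, with these properties:

- $\dim\mathcal V\le(MD)^C$, and $\mathcal V$ contains every $K_j$;
- $\int H\le M^C$ and $K_\theta\le H$;
- $|K_\theta-u_\theta|\le\delta H$ for some $u_\theta\in\mathcal V$.

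**Bounding the envelope.** As in B.5, write $p^{(2)}-\hat p^{(2)}=R+U$, now using $u_\theta$. Then

$$|R|\le3\delta H\otimes H,\qquad U\in\mathcal V\otimes\mathcal V,\qquad\|U\|_1\le M^C\delta.$$

By Auerbach's lemma, $\mathcal V\otimes\mathcal V$ has a basis $(f_l)$ with $\|f_l\|_1=1$ whose coordinate functionals have norm one. Thus $|U|\le\|U\|_1\sum_l|f_l|$.

So one function of integral at most $(MD)^C\delta$ dominates $|p^{(2)}-\hat p^{(2)}|$ for every such $p$. Integrating as in (4) proves the bound on $\Gamma$.

**Sample size.** Take $\delta=\varepsilon/(M\log(e/\varepsilon))^{C'}$ with $C'$ large enough that $\Gamma(\delta)\le\varepsilon$. Learn $p$ to error $\delta/3$ using [7]. Replace the estimate by a nearly closest member of the class, which is within $\delta$ of $p$. Apply Theorem 1(a). ∎

## C Details of the Lower Bounds

### C.1 Proof of Lemma 5

By (6) and the separation theorem, $-\kappa\Phi(y)\in\operatorname{conv}\Phi(\Omega)$ for every $y\in\Omega\cup\{y_0\}$.

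Choose $y_1,\dots,y_t\in\Omega$ to maximize $|\det(\Phi(y_1),\dots,\Phi(y_t))|$. By Cramer's rule, each vector in $\Phi(\Omega)$ has coordinates in $[-1,1]$ in this basis.

Convexity and Carathéodory's theorem give points $z_j\in\Omega$ and a probability vector $\alpha$ such that

$$\frac\kappa{t+1}\sum_{i=0}^t\Phi(y_i)+\sum_{j=1}^{t+1}\alpha_j\Phi(z_j)=0.$$

Expand every term with $\alpha_j<\kappa/(2(t+1)^2)$ in the chosen basis. This changes the coefficient of each $y_i$ by at most half its value.

All remaining coefficients are at least $\kappa/(2(t+1)^2)$, and their sum is at most 3. Normalize them. ∎

### C.2 Proof of Lemma 6

The functions $h_1,\dots,h_t$ are linearly independent on either set $\Omega$, so $\Phi(\Omega)$ spans $\mathbb R^t$. Let $h$ be a linear combination of them.

(a) The polynomial $h$ has degree at most $t$, vanishes at $(0,0)$, and satisfies $\partial_bh+\frac12\partial_a^2h=0$. For solutions of this equation, the heat-ball mean value formula [18] reads

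$$h(0,0)=\int_\Omega h\,d\mu,\qquad d\mu=\frac{a^2}{2\sqrt{2\pi}\,b^2}\,da\,db,$$

where $\mu$ is a probability measure. Hence $\int|h|\,d\mu\le2\max_\Omega h$.

The set $\Omega$ is convex, since $a^2+b\ln b$ is convex. Let $|h|$ attain its maximum $m$ over $\Omega$ at $y^*$, and put $\sigma=1/(4t^2)$. Markov's inequality bounds the derivative of a degree-$t$ polynomial on $[0,1]$ by $2t^2$ times its maximum modulus. Applying it on segments from $y^*$ gives $|h|\ge m/2$ on

$$\Omega'=(1-\sigma)y^*+\sigma\Omega\subseteq\Omega.$$

Since $b\le1$ and $\Omega$ is symmetric in $a$,

$$\mu(\Omega')\ge c\int_{\Omega'}a^2\,da\,db\ge c\sigma^4\int_\Omega a^2\,da\,db\ge ct^{-8}.$$

Thus $\max_\Omega h\ge ct^{-8}m$.

Finally, $\Omega$ contains $\{0\}\times[0,1]$. Chebyshev's extremal inequality gives $|h(y_0)|\le T_t(1+2t^{-2})\,m\le4m$, where $T_t$ is the Chebyshev polynomial.

(b) Here $P(a)=h(a,1)$ has degree at most $t$ and mean zero under $Z\sim N(0,1)$. Normalize so that $\mathbb EP(Z)^2=1$.

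Gaussian hypercontractivity gives $\|P\|_4\le3^{t/2}$. Hölder's inequality then gives $\mathbb E|P|\ge3^{-t}$, so $\mathbb EP_+\ge3^{-t}/2$. By Cauchy–Schwarz, the region $|Z|>4\sqrt t$ contributes at most $e^{-4t}\le3^{-t}/4$. Hence $\max_\Omega h\ge3^{-t}/4$.

Mehler's formula gives

$$P(a)^2\le\sum_{l\le t}\frac{He_l(a)^2}{l!}\le2^t\sum_{l\ge0}2^{-l}\frac{He_l(a)^2}{l!}=\frac{2^{t+1}}{\sqrt3}e^{a^2/3}.$$

Thus $\max_\Omega|h|\le2^{1+t/2}e^{8t/3}$. The claim follows from $\ln3+\frac12\ln2+\frac83<4.2$. ∎

### C.3 Proof of Theorem 4

In part (a), set $t=\lfloor k/2\rfloor-1$. In either part, Lemmas 5 and 6 give at most $2t+2$ points $(a_j,b_j)$, with weights $w_j$ of the required size, such that

$$\sum_jw_jh_l(a_j,b_j)=0\qquad(1\le l\le t).$$

Let $w_0$ be the weight of $y_0$. Put $\rho=d^{-1/2}$. For each unit vector $u$, define

$$q_u=\sum_jw_j\,N\big(\sqrt\rho\,a_ju,\ I-\rho b_juu^\top\big).$$

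These mixtures belong to the stated classes. Let $p_0=N(0,I)$.

**The mixtures are indistinguishable from $p_0$.** We have $h_l(\sqrt\rho\,a,\rho b)=\rho^{l/2}h_l(a,b)$. Parseval's identity therefore gives

$$\chi^2(q_u\|p_0)=\sum_{l>t}\frac{\rho^l}{l!}\Big(\sum_jw_jh_l(a_j,b_j)\Big)^2.$$

Let $\rho_0=1/2$ in part (a) and $\rho_0=1/(16t)$ in part (b). With $\rho_0$ in place of $\rho$, each component has mean in $[-1,1]$ and variance in $[1/2,3/2]$ along $u$. By convexity of $\chi^2$, the series is then at most $C$. Comparing term by term,

$$\chi^2(q_u\|p_0)\le C(\rho/\rho_0)^{t+1}.$$

In part (a), $t+1\ge3k/8$, so $n\le d^{k/8}$ gives $n\chi^2\le C(2^{3/8}d^{-1/16})^k$. In part (b), $\rho/\rho_0\le d^{-1/4}$, so $n\le d^{t/4}$ gives $n\chi^2\le Cd^{-1/4}$.

Both bounds are at most $1/8$ once the constant in the hypothesis on $d$ is large enough. Pinsker's inequality and $D_{\rm KL}\le\chi^2$ then give $D_{\rm TV}(q_u^{\otimes n},p_0^{\otimes n})\le1/4$. By Theorem 1(c),

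$$\psi\le2\Big/\int\sup_uq_u.\tag{10}$$

Continuity in $u$ makes the pointwise and essential suprema agree.

**The envelope in part (a).** The component at $y_0$ is $N(0,I+suu^\top)$, where $s=\rho/t^2$. At a point $x\ne0$, choose $u=x/|x|$. This gives

$$\int\sup_uq_u\ge w_0\int\frac{e^{-|x|^2/(2(1+s))}}{(2\pi)^{d/2}\sqrt{1+s}}\,dx=w_0(1+s)^{(d-1)/2}\ge ck^{-10}e^{\sqrt d/(2k^2)}.$$

Together with (10), this proves the first inequality of part (a). The second follows from $d\ge Ck^8$.

**The envelope in part (b).** Suppose $|x|\ge\sqrt d/2$, which has probability at least $1/2$ under $p_0$. Since $d\ge Ct^4$, we can choose $u$ with $\langle x,u\rangle=4\sqrt{t/\rho}$.

The component at $y_0$ then has density $(1-\rho)^{-1/2}e^{8t}p_0(x)$. Hence

$$\int\sup_uq_u\ge\tfrac12w_0e^{8t}\ge ce^{3t},$$

and (10) completes the proof. ∎
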